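# The Bias of the Nonparametric Bellman Equation under Arbitrary Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch reinforcement learning has no control over how its data are distributed. The nonparametric Bellman equation turns such data into closed-form estimates of the value and of the policy gradient. Its known bias bound, however, is linear in the bandwidth $h$ and requires a log-Lipschitz sampling density on the whole space. This rules out bounded actions, grids and partial coverage. We prove bias bounds for *every* sampling distribution, with a logarithmic dependence on how well it covers the target policy. For Lipschitz problems the bias is of order $h$. For smooth stochastic problems the bias of both the return and the policy gradient is of order $h^2$, even if the sampling distribution is discontinuous or has no density. The dependence on the bandwidth and on the coverage is optimal. Among symmetric kernels, only the Gaussian has this second-order property.

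## 1 Introduction

Reinforcement learning on physical systems often has to rely on data that were recorded beforehand. The nonparametric off-policy policy gradient (NOPG) of Tosatto, Carvalho and Peters [1] is designed for this situation. It inserts kernel estimates of the reward and of the transitions into the Bellman equation, solves the resulting nonparametric Bellman equation (NPBE), and differentiates the solution.

The main theorem of [1] bounds the infinite-sample bias of the NPBE. It assumes that the data have a density with Lipschitz logarithm, which must therefore be positive everywhere. Recorded data rarely look like this: torques are bounded, sensor readings lie on manifolds, and demonstrators visit a small part of the space. The theorem also assumes that the estimate itself is Lipschitz, and it does not cover the gradient.

Some regularity of the data appears to be unavoidable. The classical expansion of the Nadaraya–Watson bias contains the logarithmic derivative of the sampling density [2]. Near a jump of that density, the bias is of order $h$ even for a linear function. We show that, for Gaussian kernels, these first-order errors cancel in the return, whatever the sampling distribution.

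**Contribution.** We remove from the main theorem of [1] both the assumption on the sampling distribution and the assumption on the estimate. We add a condition on the transitions, and show that the theorem is false without one. For smooth problems we improve the order from $h$ to $h^2$. We extend both bounds to the policy gradient, with explicit constants (Theorem 2), and the second-order bound on the return to arbitrary fixed datasets (Theorem 3). Finally, we prove matching lower bounds (Theorem 4) and show that every non-Gaussian kernel is limited to first order (Theorem 5).

## 2 Problem Statement

Let $x=(s,a)\in\mathbb R^{d_s}\times\mathbb R^{d_a}$ and $d=d_s+d_a\ge2$. Rewards are bounded by $R_{\max}>0$ and have mean $r(x)$. As in [1], the discount may depend on the transition and is at most $\gamma_c<1$. We absorb it into the transition density $p_\gamma(s'|x)$, whose mass is then at most $\gamma_c$. Put $H=1/(1-\gamma_c)$ and $V_{\max}=HR_{\max}$.

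For a policy $\pi$, define
$$Tv(x)=\int p_\gamma(s'|x)v(s')\,ds',\qquad \Pi f(s)=\int f(s,a)\,\pi(da|s).$$
The value function solves $V=\Pi(r+TV)$. The return from the initial distribution $\mu_0$ is $J=\int V\,d\mu_0$. In particular, $J=V(s)$ when $\mu_0$ is the point mass at $s$.

The discounted state-action visitation is $\mu=\sum_{t\ge0}\mu^{(t)}$, with $\mu^{(t)}=\mu_0(\Pi T)^t\Pi$. Its mass $|\mu|$ is at most $H$, and we write $\rho=\mu/|\mu|$.

The state-action pairs in the data follow a probability measure $\beta$ on $\mathbb R^d$, on which we make no assumption.

**Notation.** The density of $\mathcal N(0,t^2I)$ is $\phi_t$, and $\beta_t=\phi_t*\beta$. We define $\rho_t$ and $u_t$ in the same way, with no smoothing at $t=0$. For a density $\nu$ and a scalar or vector function $u$, let
$$\|u\|_\nu^2=\int |u|^2/\nu\qquad(0/0=0).$$
For measures this means $\int(du/d\nu)^2d\nu$. Thus $\|\nabla\rho\|_\rho^2$ is the Fisher information of $\rho$.

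## 3 A Distribution-Free Analysis

In this section we recall the NPBE and introduce a measure of coverage. We then bound the bias of kernel regression and deduce the bias of the NPBE. All proofs are in the appendix.

### 3.1 The Nonparametric Bellman Equation

We use Gaussian kernels with bandwidth $h>0$ for state-action pairs and $b\ge0$ for next states. Unequal state-action bandwidths reduce to this case by rescaling the coordinates. Let
$$W(x,dz)=\frac{\phi_h(x-z)\beta(dz)}{\beta_h(x)},\qquad Wf(x)=\int f(z)W(x,dz),\qquad Gv=\phi_b*v .$$

**Definition 1** ([1, Proposition 4]). The infinite-sample NPBE is
$$V_D=\Pi WQ_D,\qquad Q_D=r+TGV_D. \tag{1}$$
Its return is $J_D=\int V_D\,d\mu_0$.

Equation (1) is a $\gamma_c$-contraction. It has a unique bounded solution, and $|V_D|,|Q_D|\le V_{\max}$.

Theorem 3 of [1] assumes that $r$, $\log\beta$ and $V_D$ are Lipschitz, with constants $L_R$, $L_\beta$ and $L_V$. It states that
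$$|V_D(s)-V(s)|\le H\big(A_{\rm Bias}+\gamma_cL_Vd_sb/\sqrt{2\pi}\big). \tag{2}$$
The term $A_{\rm Bias}$, taken from [3], depends only on $L_R,L_\beta,h,d$. It is of order $h$ as $h\to0$, and exponential in $d$ for fixed $L_\beta h$.

The proof of (2) replaces the transition density at the data point by the one at the query point. The term that is lost cannot be neglected.

**Proposition 1.** *For every constant discount $\gamma$ and all bandwidths, there is a problem with $d=2$ and $L_R,L_\beta,L_V\le2$ in which $|V_D(0)-V(0)|=\gamma/(1-\gamma)$.*

### 3.2 A Logarithmic Coverage Coefficient

We compare $\rho$ and $\beta$ after smoothing both with the kernel.

**Definition 2.** With $\log_+=\max(\log,0)$, the coverage coefficient is
$$\kappa=\Big(\int\rho_h\,\log_+^2\frac{\rho_h}{\beta_h}\Big)^{1/2}.$$

**Proposition 2.**

*(a) If $\rho\ll\beta$, then $\kappa\le\|\log_+(d\rho/d\beta)\|_{L^2(\rho)}$ for all $h$. In particular, $\rho\le C\beta$ implies $\kappa\le\log C$.*

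*(b) Suppose that $X\sim\rho$ can be coupled with $X'\sim\rho'$, where $\rho'\le C\beta$ and $\mathbb E|X-X'|^4\le\delta^4$. Then $\kappa\le\log C+1+\delta^2/(2h^2)$.*

Hence $\kappa$ is at most the logarithm of the concentrability coefficient [4] of the target policy alone. By (b), it can be finite even when $\rho$ and $\beta$ are mutually singular.

### 3.3 Bias of the Kernel Regression

Put $L_\beta=\infty$ if $\beta$ is not log-Lipschitz, and define
$$\omega=\min\big\{h\sqrt{7(d+\kappa)},\ h\sqrt d+L_\beta h^2\big\}.$$

**Theorem 1.** *Let $\beta$ and $\rho$ be any probability measures on $\mathbb R^d$. Let $f$ be bounded and $L_1$-Lipschitz.*

*(a) $\|Wf-f\|_{L^2(\rho)}\le L_1\omega$.*

*(b) Suppose also that $\nabla f$ is $L_2$-Lipschitz. Let the density $\rho$ and a function $u$ be weakly differentiable, with $\|\nabla\rho\|_\rho$, $\|u\|_\rho$ and $\|\nabla u\|_\rho$ finite. Then*
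$$\Big|\int u\,(Wf-f)\Big|\le h^2(1+\kappa)\Big[L_1\big(4\sqrt d\,\|\nabla u\|_\rho+\|u\|_\rho\|\nabla\rho\|_\rho\big)+3dL_2\|u\|_\rho\Big].$$

Part (b) rests on Tweedie's formula [5], also known as the Gaussian mean-shift identity [6]:
$$\int(z-x)\,W(x,dz)=h^2\nabla\log\beta_h(x). \tag{3}$$
For an irregular $\beta$, this shift can be of order $h$ on most of the space. It is nevertheless a gradient. An integration by parts moves the derivative from the data onto $u\nabla f$, and only the logarithm of a density ratio remains.

### 3.4 Bias of the Value and of the Gradient

None of the following conditions involves $\beta$ or the estimate.

- **(A1)** $r+Tv$ is $L_1$-Lipschitz whenever $\|v\|_\infty\le V_{\max}$.
- **(A2)** For the same $v$, the gradient of $r+Tv$ is $L_2$-Lipschitz.
- **(A3)** The densities $\mu_0(\cdot)$, $p_\gamma(\cdot|x)$ and $\pi(\cdot|\cdot)$ are $C^1$, and for all $x$ and $s$,
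$$\int\frac{|\nabla\mu_0|^2}{\mu_0}\le F^2,\qquad\int\frac{|\nabla_{s'}p_\gamma|^2}{p_\gamma}ds'\le F^2\!\int p_\gamma\,ds',\qquad\int\frac{|\nabla_{s,a}\pi|^2}{\pi}da\le F^2 .$$

For a parametrized policy, a dot denotes the derivative along a fixed direction of the parameter $\theta$.

- **(A4)** The density $\pi_\theta(\cdot|s)$ is differentiable in $\theta$ in $L^1$, uniformly in $s$, and $\int\dot\pi^2/\pi\,da\le F^2$ for all $s$.
- **(A5)** $\dot\pi$ is $C^1$ in $(s,a)$, and $\int|\nabla_{s,a}\dot\pi|^2/\pi\,da\le F^4$ for all $s$.

Condition (A1) holds if $r$ is Lipschitz and $x\mapsto p_\gamma(\cdot|x)$ is Lipschitz in $L^1$. The next-state kernel enters through
$$\tau_b=\sup_x\|\phi_b*p_\gamma(\cdot|x)-p_\gamma(\cdot|x)\|_1 .$$
By the heat equation, $\tau_b\le\frac{b^2}{2}\sup_x\|\Delta_{s'}p_\gamma(\cdot|x)\|_1$.

As an example, take a constant discount, a Gaussian $\mu_0$, and dynamics $s'=\Phi(s,a)+\text{Gaussian noise}$. Take a Gaussian policy with fixed covariance. Suppose that $r$, $\Phi$ and the policy mean, as a function of $(s,\theta)$, are $C^2$ with bounded first and second derivatives. Then (A1)–(A5) hold and $\tau_b=O(b^2)$. The dynamics need not be stable.

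**Theorem 2.** *Let $\beta$ be any probability measure, and let $h>0$ and $b\ge0$.*

*(a) Under (A1), for every stochastic or deterministic policy and every $\mu_0$, point masses included,*
$$|J_D-J|\le\mathcal B_1:=H\big(L_1\omega+V_{\max}\tau_b\big).$$

*(b) Under (A1)–(A3),*
$$|J_D-J|\le\mathcal B_2:=H\Big(h^2(1+\kappa)\big(10\sqrt d\,FL_1+3dL_2\big)+V_{\max}\tau_b\Big).$$

*(c) Under (A1) and (A4), $|\dot J_D-\dot J|\le4HF\,\mathcal B_1$. Under (A1)–(A5), $|\dot J_D-\dot J|\le4HF\,\mathcal B_2$.*

Part (a) with $\mu_0$ a point mass is the counterpart of (2). Its proof uses (A1) only for $v=GV_D$, and it uses $V_{\max}\tau_b$ only as a bound on $\|T(GV_D-V_D)\|_\infty$.

One may therefore keep the assumption on $V_D$ made in [1], in place of (A1). If the discount is constant and the transitions are $L_P$-Lipschitz in the 1-Wasserstein distance, the same proof gives
$$|V_D(s)-V(s)|\le H\big((L_R+\gamma L_VL_P)\,\omega+\gamma L_Vb\sqrt{d_s}\big).$$
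This repairs (2), removes its exponential dependence on $d$, and extends it to every $\beta$.

Parts (b) and (c) improve the order. In the example above, with $b\le h$, any data distribution satisfying $\rho\le C\beta$ gives a bias of $O(h^2(1+\log C))$. This holds both for the return and for the gradient that NOPG follows.

#### 3.4.1 Finite Datasets

Since $\beta$ is arbitrary, it may be the empirical measure of any points $x_1,\dots,x_n$. Let one transition $(R_i,S_i',\gamma_i)$ be drawn independently at each point. Put $\varepsilon_i(x)=\phi_h(x-x_i)/\sum_j\phi_h(x-x_j)$. The estimate of [1] is $\hat J=\int\hat V\,d\mu_0$, where
$$\hat V=\sum_i(\Pi\varepsilon_i)\big(R_i+\gamma_i\,G\hat V(S_i')\big).$$

**Theorem 3.** *Assume (A1)–(A3), $d\ge3$, $n\ge2$, and $p_\gamma,\pi\le M$. Let $\delta^6=\int\min_i|x-x_i|^6\rho(dx)$. Then*
$$|\mathbb E\hat J-J|\le C\big(\delta^2+h^2\log n+\tau_b\big),$$
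*where $C$ depends only on $d,\gamma_c,R_{\max},L_1,L_2,F,M$.*

The bias is thus quadratic in the distance from the visited points to the data. The points $x_i$ need not be random or evenly spaced.

## 4 Related Work

Our results concern both kernel methods in reinforcement learning and the design bias of local averaging.

### 4.1 Reinforcement Learning

Kernel-based dynamic programming goes back to Ormoneit and Sen [7], and the NPBE builds on Kroemer and Peters [8]. The closest result to ours is (2).

Nearest-neighbour Q-learning has finite-sample guarantees under conditions similar to (A1) [9], [10]. These rest on a first-order bias bound and on exploration of the whole state space. Chen and Qi [11] exploit higher smoothness with sieve estimators, for sampling densities bounded above and below. Haußmann, Çelikok and Kandemir [12] use a smoothed notion of coverage for fitted Q-iteration with continuous actions. The gradient estimators of [13], [14] come with variance guarantees, which we do not provide, but they are different algorithms from NOPG.

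We propagate errors with the simulation lemma [15]. The proof of Theorem 3 reads the estimate as a trajectory stitched together from the data, a view also taken in [16].

### 4.2 Local Averaging

Distribution-free consistency of kernel regression is classical [17]. For a compactly supported kernel, a first-order bias bound is immediate. A Gaussian kernel can instead be drawn to distant mass, which Theorem 1(a) controls.

The closest second-order results concern matching estimators. Viel, Truquet and Yamane [18] assume a twice differentiable regression function and a Lipschitz sampling density that is bounded below. Viel [19] extends this analysis to unbounded supports. Holzmann and Meister [20] need no smoothness of the sampling density, only two-sided bounds. Like Fan [2], they achieve this with local polynomials. Such weights can be negative, so the contraction behind (1) would be lost.

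To our knowledge, Theorem 1(b) is the first second-order bound for unmodified Nadaraya–Watson weights under an arbitrary sampling measure. Besides (3), its proof uses a change of measure of Donsker–Varadhan type. Proposition 2(b) adapts the known bound on the relative entropy of heat flows by a transport cost [21].

## 5 Analytical Evaluation

We examine the sharpness of Theorem 2 on one test problem. The discount is constant, the next state is always drawn from $\mu_0$, the policy ignores the state, and $b=0$. Both $\mu_0$ and $\pi$ are squares of smooth bump functions, chosen so that $\rho=\mu_0\pi$ is supported in the unit ball. Then (A3) holds, $Tv$ is constant for every $v$, and
$$J_D-J=H\int\rho\,(Wr-r). \tag{4}$$

### 5.1 Bandwidth and Coverage

**Theorem 4.** *There is $c>0$ such that the following hold for every large $\lambda$ and all sufficiently small $h$.*

*(a) For some 1-Lipschitz $r$ with $|r|\le1$, and some $\beta$ with $\kappa\le\lambda$, we have $|J_D-J|\ge cHh\sqrt\lambda$.*

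*(b) For a fixed smooth $r$ and some $\beta$ with $\kappa\le\lambda$, we have $|J_D-J|\ge cHh^2\lambda$.*

Hence the orders $h\sqrt\kappa$ and $h^2\kappa$ are exact, and (A2) cannot be dropped from Theorem 2(b).

### 5.2 Choice of the Kernel

Let $K$ be an even probability density on $\mathbb R^d$ with a finite first moment. Replace $\phi_h$ by $h^{-d}K(\cdot/h)$ in the definition of $W$.

**Theorem 5.** *If $K$ is not Gaussian, there are a fixed smooth reward, a constant $C$, and sampling densities $\beta^{(h)}\ge\rho/C$ such that*
$$\liminf_{h\to0}|J_D-J|/h>0 .$$

For a Gaussian $K$, Theorem 1(b) gives $O(h^2)$ uniformly over such densities, after a linear change of coordinates. The uniform second-order bound therefore characterizes the Gaussian kernel. The functional equation in the proof also appears in the Kagan–Linnik–Rao characterization of the normal law [22].

## 6 Conclusion and Future Work

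We bounded the bias of the NPBE and of its policy gradient without assuming any regularity of the sampling distribution. Coverage enters logarithmically. Smooth problems have second-order bias under all well-covering distributions exactly when the kernel is Gaussian.

The second-order bound needs noise in the policy and in the dynamics. We do not claim that the powers of $d$ and $H$ are optimal. Our results concern the bias only, and the variance remains to be analysed at the same level of generality.

# Appendix

## A Proofs for the Distribution-Free Analysis

### A.1 Transitions and Coverage

**Proof of Proposition 1.** Let $\beta(s,a)=\frac14e^{-|s|-|a|}$ and $r(s,a)=\max(-1,\min(1,s))$. The policy always plays $a=0$. The next state is uniform on $[1,2]$ if $|a|\le\epsilon$, and uniform on $[-2,-1]$ otherwise. Then $V(0)=\gamma/(1-\gamma)$.

The measure $W((s,0),\cdot)$ is a product whose action factor does not depend on $s$. Choose $\epsilon$ so that this factor gives mass $1/2$ to $[-\epsilon,\epsilon]$. The function $v(s)=Wr(s,0)$ is odd, so $\Pi WTGv=0$. Hence $V_D=v$ and $V_D(0)=0$.

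Finally, let $Z$ follow the state factor. Then $v'(s)=\mathbb E\,r'(Z)-\operatorname{Cov}(r(Z),\operatorname{sign}Z)$, so $L_V\le2$. ∎

**Proof of Proposition 2.** The function $t\log_+^2t$ is convex. Hence $\Psi(p,q)=p\log_+^2(p/q)$ is jointly convex.

For (a), note that $\rho_h/\beta_h=W(d\rho/d\beta)$. Apply Jensen's inequality to $W$, integrate against $\beta_h$, and use $\int\beta_h(x)W(x,\cdot)\,dx=\beta$.

For (b), note that $\log_+(\rho_h/\beta_h)\le\log C+\log_+(\rho_h/\rho'_h)$. Put $w=|X-X'|/h$. Under $\phi_h(\cdot-X)$, the log-ratio to $\phi_h(\cdot-X')$ has law $\mathcal N(w^2/2,w^2)$. Joint convexity gives
$$\int\Psi(\rho_h,\rho_h')\le\mathbb E\,(w^4/4+w^2)\le\big(1+\delta^2/(2h^2)\big)^2 .\qquad∎$$

### A.2 Bias of the Kernel Regression

Let
$$m(x)=\int|z-x|^2W(x,dz),\qquad \ell=\log(\rho_h/\beta_h).$$
In all bounds that involve $\kappa$, we may assume $\kappa<\infty$.

**Proposition 3.** *We have*
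$$\|\ell\|_{L^2(\rho_h)}\le1+\kappa,\qquad\int m\rho_h\le h^2(1.4d+4\kappa),\qquad\|m\|_{L^2(\rho_h)}\le h^2(1.4d+4+4\kappa).$$

*Proof.* Suppose that $\int e^g\rho_h\le1$. Since $g\le e^g-1$ and $g_+^2\le e^g$, we get $\int g\rho_h\le0$ and $\|g_+\|_{L^2(\rho_h)}\le1$. The choice $g=-\ell$ proves the first claim.

By Jensen's inequality,
$$\int e^{m/(4h^2)}\beta_h\le\iint e^{|z-x|^2/(4h^2)}\phi_h(x-z)\,dx\,\beta(dz)=2^{d/2}.$$
So we may also choose $g=m/(4h^2)-\frac d2\log2-\ell$. The other two claims follow from $0\le m\le h^2(4g+1.4d+4\ell_+)$. ∎

The next step passes from $\rho_h$ to $\rho$ itself, which may be singular.

**Proposition 4.** *For every $t\in[0,h]$, we have $\int m\,d\rho_t\le7h^2(d+\kappa)$.*

*Proof.* By scaling, let $h=1$. Put $\bar\beta=\beta_{\sqrt7}$. Jensen's inequality gives
$$\tfrac37m(x)\le\log\int e^{3|z-x|^2/7}W(x,dz)=\tfrac d2\log7+\log\bar\beta(x)-\log\beta_1(x). \tag{5}$$

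Let $X\sim\rho_t$ and $\xi\sim\mathcal N(0,(1-t^2)I)$ be independent, so that $Y=X+\xi\sim\rho_1$. For every $\sigma>0$, the function $\log\beta_\sigma(x)+|x|^2/(2\sigma^2)$ is a log-Laplace transform. It is therefore convex, and it grows at most quadratically.

Jensen's inequality with $\sigma=\sqrt7$ yields
$$\log\bar\beta(X)\le\mathbb E[\log\bar\beta(Y)\mid X]+d/14 .$$
By (3), $|\nabla\log\beta_1|\le\sqrt m$. The tangent inequality at $Y$ with $\sigma=1$ then yields
$$-\log\beta_1(X)\le-\log\beta_1(Y)+|\xi|\sqrt{m(Y)}+\tfrac12|\xi|^2\le-\log\beta_1(Y)+|\xi|^2+\tfrac12m(Y).$$

Moreover, $\log(\bar\beta/\beta_1)\le\ell+\bar\beta/\rho_1-1$, and the right side has mean at most $\kappa$ under $\rho_1$. Insert these bounds into (5) and use Proposition 3:
$$\tfrac37\,\mathbb E\,m(X)\le d\big(\tfrac12\log7+\tfrac1{14}+1+0.7\big)+3\kappa\le3(d+\kappa).\qquad∎$$

**Proof of Theorem 1.** Put $g=Wf-f$. This function is bounded, and $|g|\le L_1\sqrt m$.

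*Part (a).* Proposition 4 with $t=0$ gives the first term of $\omega$. If $\beta$ is log-Lipschitz, Gaussian integration by parts gives
$$m(x)=dh^2+h^2\!\int(z-x)\cdot\nabla\log\beta(z)\,W(x,dz)\le dh^2+L_\beta h^2\sqrt{m(x)}.$$
Thus $\sqrt m\le h\sqrt d+L_\beta h^2$, which is the second term.

*Part (b).* Write $A=\|u\|_\rho$ and $B=\|\nabla u\|_\rho$. By the Cauchy–Schwarz inequality, $u$ and $\nabla u$ are integrable, and smoothing does not increase the norms:
$$\|u_h\|_{\rho_h}\le A,\qquad\|\nabla u_h\|_{\rho_h}\le B,\qquad\|\nabla\rho_h\|_{\rho_h}\le\|\nabla\rho\|_\rho .$$

*Step 1: replacing $u$ by $u_h$.* For a standard Gaussian $\xi$ and almost every $x$,
$$u_h(x)-u(x)=\mathbb E\int_0^h\xi\cdot\nabla u(x+t\xi)\,dt .$$
Change variables, apply Cauchy–Schwarz with $\mathbb E(\xi\cdot v)^2=|v|^2$, and use Proposition 4:
$$\begin{aligned}\Big|\int(u_h-u)g\Big|&\le\int_0^h\mathbb E\int|\xi\cdot\nabla u(x)|\,|g(x-t\xi)|\,dx\,dt\\&\le B\int_0^h\|g\|_{L^2(\rho_t)}\,dt\le h^2BL_1\sqrt{7(d+\kappa)}.\end{aligned} \tag{6}$$

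*Step 2: Taylor expansion.* By (3), $|g-h^2\nabla f\cdot\nabla\log\beta_h|\le L_2m/2$. By Proposition 3,
$$\tfrac12L_2\int|u_h|\,m\le h^2AL_2(0.7d+2+2\kappa). \tag{7}$$

*Step 3: integration by parts.* Since $\log\beta_h=\log\rho_h-\ell$,
$$\int u_h\nabla f\cdot\nabla\log\beta_h=\int\frac{u_h\,\nabla f\cdot\nabla\rho_h}{\rho_h}+\int\ell\,\big(\nabla u_h\cdot\nabla f+u_h\Delta f\big). \tag{8}$$
To justify this, note that $\ell$ and $|\nabla\ell|\le|\nabla\log\rho_h|+\sqrt m/h^2$ belong to $L^2(\rho_h)$. Also, $|\Delta f|\le dL_2$ almost everywhere. Hence the locally Lipschitz field $\ell u_h\nabla f$ and its divergence are integrable, and the divergence integrates to zero.

By Cauchy–Schwarz and Proposition 3, the absolute value of (8) is at most
$$L_1A\|\nabla\rho\|_\rho+(1+\kappa)(BL_1+dAL_2). \tag{9}$$

Add (6), (7) and $h^2$ times (9). Since $d\ge2$,
$$\sqrt{7(d+\kappa)}+1+\kappa\le4\sqrt d\,(1+\kappa),\qquad0.7d+2+2\kappa\le2d(1+\kappa).$$
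This gives the claim. ∎

### A.3 Bias of the Nonparametric Bellman Equation

**Proof of Theorem 2.** Let
$$e=(WQ_D-Q_D)+T(GV_D-V_D).$$
By (1), $V_D-V=\Pi e+\Pi T(V_D-V)$. Iterating gives
$$J_D-J=\int e\,d\mu . \tag{10}$$
The second term of $e$ is at most $V_{\max}\tau_b$ in absolute value. Since $\|GV_D\|_\infty\le V_{\max}$, conditions (A1) and (A2) apply to $Q_D$.

*Part (a).* Apply Theorem 1(a) to $Q_D$ in (10).

*Part (b).* Write $\mu=\nu\pi$, where $\nu=\mu_0+\int p_\gamma(\cdot|x)\mu(dx)$ has mass $|\mu|$. By Cauchy–Schwarz, $(u,\nu)\mapsto\|u\|_\nu^2$ is subadditive under sums and mixtures. Hence (A3) gives
$$\|\nabla\nu\|_\nu\le F|\mu|^{1/2},\qquad\|\nabla\mu\|_\mu\le\|\pi\nabla\nu\|_\mu+\|\nu\nabla\pi\|_\mu\le2F|\mu|^{1/2}.$$
Thus $\|\nabla\rho\|_\rho\le2F$. Apply Theorem 1(b) with $u=\rho$ and $f=Q_D$, and use $8\sqrt d+2\le10\sqrt d$.

*Part (c).* By (A4), $\Pi$ is differentiable in the operator norm on bounded functions, with $\|\dot\Pi\|\le F$. The resolvents that define $V_D$ and $\mu$ are then differentiable too, and
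$$\dot J_D-\dot J=\int\dot e\,d\mu+\int e\,d\dot\mu . \tag{11}$$

We begin with the first term. From $\dot V_D=\dot\Pi WQ_D+\Pi WTG\dot V_D$ we get $\|\dot V_D\|_\infty\le HFV_{\max}$. Since $2Tv=(r+Tv)-(r-Tv)$, the function $Tv$ satisfies the bounds in (A1) and (A2) with constants $L_j\|v\|_\infty/V_{\max}$. So $\dot Q_D=TG\dot V_D$ has constants $HFL_j$. Repeating the proof of (a) or (b) gives $|\int\dot e\,d\mu|\le HF\mathcal B_j$, for $j=1$ or $j=2$ respectively.

For the second term, put $a_t=\|\dot\mu^{(t)}\|_{\mu^{(t)}}$. Then $a_0\le F$. Differentiating $\mu^{(t)}=\mu^{(t-1)}T\Pi$ gives
$$a_t\le\sqrt{\gamma_c}\,a_{t-1}+F\gamma_c^{t/2}.$$
Therefore $a_t\le(t+1)F\gamma_c^{t/2}$, and
$$\|\dot\mu\|_\mu^2\le\sum_ta_t^2\le2H^3F^2,\qquad\|\dot\mu\|_\rho\le\sqrt2H^2F .$$
Cauchy–Schwarz and Theorem 1(a) now give $|\int e\,d\dot\mu|\le\sqrt2HF\mathcal B_1$. This proves the first claim.

Under (A1)–(A5), we have $\dot\nu=\int p_\gamma(\cdot|x)\dot\mu(dx)$. Subadditivity gives $\|\dot\nu\|_\nu\le\|\dot\mu\|_\mu$ and $\|\nabla\dot\nu\|_\nu\le F\|\dot\mu\|_\mu$. From
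$$\nabla\dot\mu=\pi\nabla\dot\nu+\dot\nu\nabla\pi+\dot\pi\nabla\nu+\nu\nabla\dot\pi$$
we obtain $\|\nabla\dot\mu\|_\mu\le2F\|\dot\mu\|_\mu+2F^2\sqrt H$. Hence $\|\nabla\dot\mu\|_\rho\le5H^2F^2$.

Theorem 1(b) with $u=\dot\mu$, together with $\|\dot\mu\|_1\le\|\dot\mu\|_\rho$, yields
$$\Big|\int e\,d\dot\mu\Big|\le H^2F\Big(h^2(1+\kappa)\big((20\sqrt d+3)FL_1+5dL_2\big)+\sqrt2V_{\max}\tau_b\Big)\le3HF\mathcal B_2 .$$
With (11), this proves the second claim. ∎

**Proof of Theorem 3.** Let $\beta$ be the empirical measure, and put $\eta=\delta+h\sqrt{\log n}$. Since returns are bounded, we may assume $\eta\le1$.

Moving each $x$ to its nearest data point transports $\rho$ to some $\rho'\le n\beta$. By Proposition 2(b), $h^2(1+\kappa)\le C\eta^2$. Theorem 2(b) then gives $|J_D-J|\le C(\eta^2+\tau_b)$.

The same bound holds for the model's visitation $\tilde\mu=\sum_t\mu_0\Pi(WTG\Pi)^t$. Indeed, for $|g|\le1$, let $v$ solve $v=\Pi(g+WTGv)$, so that $\|v\|_\infty\le H$. As in (10),
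$$\int g\,d(\tilde\mu-\mu)=\int\big[(WTGv-TGv)+T(Gv-v)\big]\,d\mu .$$
Theorem 1(b), applied to $TGv$, shows that $\|\tilde\mu-\mu\|_1\le C(\eta^2+\tau_b)$.

It remains to compare $\mathbb E\hat J$ with $J_D$. Draw $Y_0\sim\mu_0\pi$. At time $t$, proceed as follows.

1. Choose an index $i_t$ with probabilities $\varepsilon_i(Y_t)$.
2. Take a transition $(R,S',\gamma)$ at $x_{i_t}$ and collect $R$.
3. Stop with probability $1-\gamma$. Otherwise, draw a state from $\phi_b(\cdot-S')$ and an action from $\pi$, which together form $Y_{t+1}$.

If every visit uses a fresh transition, the expected total reward is $J_D$. If the first transition drawn at each index is reused, it is $\mathbb E\hat J$. The two processes can be coupled to agree until an index is repeated. Therefore
$$|\mathbb E\hat J-J_D|\le2V_{\max}\,\mathbb P(\text{an index is repeated in the fresh process}).$$

Put $\zeta=\eta^{2/3}$. A repetition at time $t$ requires either $|Y_t-x_{i_k}|\le\zeta$ for some $k<t$, or $|Y_t-x_{i_t}|>\zeta$.

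Given the past up to $i_{t-1}$, the point $Y_t$ has a density of at most $M^2$. The first alternative thus has total probability at most
$$C\sum_tt\gamma_c^{t-1}\zeta^d\le C\eta^2,$$
because $d\ge3$.

The second alternative has total probability at most
$$\|\tilde\mu-\mu\|_1+H\zeta^{-6}\iint|z-x|^6\,W(x,dz)\,\rho(dx).$$
Comparing each weight with that of the nearest point shows that, for $y\ge0$,
$$W\big(x,\{z:|z-x|^2>\min_i|x-x_i|^2+2h^2(\log n+y)\}\big)\le e^{-y}.$$
So the double integral is at most $C\eta^6$. Since $\zeta^{-6}\eta^6=\eta^2$, the claim follows. ∎

## B Proofs for the Analytical Evaluation

Equation (4) follows from (10), which holds for any kernel. Let $\Omega$ be the ball of radius 2. We use densities $\beta\propto w\mathbf 1_\Omega$. They satisfy
$$\rho\le C_0\,\frac{\sup_\Omega w}{\inf_\Omega w}\,\beta,\qquad C_0=|\Omega|\,\|\rho\|_\infty .$$
Rewards that are linear on $\Omega$ are extended smoothly with compact support. In this section, $x_1$ is the first coordinate of $x$.

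**Proof of Theorem 4.** In both constructions $\sup_\Omega w/\inf_\Omega w\le e^{\lambda/2}$. Proposition 2(a) then gives $\kappa\le\lambda$ for large $\lambda$.

(a) Put $N=\sqrt{\lambda/2}$ and $r(x)=\operatorname{dist}(x_1,2Nh\mathbb Z)$. Let $w=1$ where $r\le h$, and $w=e^{-N^2}$ elsewhere.

For $|x|\le1$ and small $h$, the set $\{r\le h\}\cap\Omega$ has mass at least $c'e^{-N^2/2}$ under $\phi_h(\cdot-x)$, with $c'$ an absolute constant. Hence, for large $N$,
$$Wr(x)\le h+Nh\,e^{-N^2/2}/c'\le2h .$$
On the other hand, $\int\rho r=h(N/2+o(1))$ as $h\to0$. Now use (4).

(b) Let $r=x_1$ and $w=e^{\lambda x_1/8}$ on $\Omega$. Then $W(x,\cdot)$ is a Gaussian whose mean is shifted by $\lambda h^2/8$ in the first coordinate, conditioned on $\Omega$. So $Wr-r=\lambda h^2/8+o(h^2)$ uniformly on the unit ball. Again use (4). ∎

**Proof of Theorem 5.** The characteristic function $k$ of $K$ is real, even and $C^1$.

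Fix a unit vector $v$ and linearly independent $\zeta_1,\zeta_2\in\mathbb R^d$, and put $\zeta_3=-\zeta_1-\zeta_2$. Write $k_j=k(\zeta_j)$ and $k_j'=v\cdot\nabla k(\zeta_j)$. Define the angles $\vartheta_j=\zeta_j\cdot x/h+\pi/6$, whose sum is $\pi/2$. For $0<\epsilon\le1/6$, take on $\Omega$
$$r(x)=v\cdot x,\qquad w(x)=1+\epsilon\sum_{j=1}^3\cos\vartheta_j .$$
Then $\rho\le3C_0\beta$.

Since $K$ has a finite first moment, the truncation to $\Omega$ is negligible as $h\to0$. Uniformly on the unit ball,
$$\frac{Wr(x)-r(x)}h=\frac{\int(v\cdot y)K(y)w(x+hy)\,dy}{\int K(y)w(x+hy)\,dy}+o(1)=\frac{\epsilon\sum_jk_j'\sin\vartheta_j}{1+\epsilon\sum_jk_j\cos\vartheta_j}+o(1).$$

By the Riemann–Lebesgue lemma, the law of $(\vartheta_1,\vartheta_2)$ modulo $2\pi$ under $\rho$ tends to the uniform law on the torus. So $(J_D-J)/(Hh)$ tends to the torus average $S(\epsilon)$ of the last fraction.

The function $S$ is analytic near zero. Its cubic coefficient is the average of
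$$\Big(\sum_jk_j'\sin\vartheta_j\Big)\Big(\sum_jk_j\cos\vartheta_j\Big)^2 .$$
Only products that contain all three angles have a nonzero average. The product $\sin\vartheta_1\cos\vartheta_2\cos\vartheta_3$ and its permutations each average to $\frac14\sin(\pi/2)=\frac14$. The cubic coefficient is therefore
$$\tfrac12\big(k_1'k_2k_3+k_1k_2'k_3+k_1k_2k_3'\big). \tag{12}$$
If (12) is nonzero for some $v,\zeta_1,\zeta_2$, then $S(\epsilon)\ne0$ for some $\epsilon$, and the conclusion holds.

Suppose instead that (12) always vanishes. By continuity, it also vanishes for linearly dependent $\zeta_1,\zeta_2$. Let $U$ be the largest open ball around the origin, possibly $\mathbb R^d$, on which $k>0$. The map $\psi=\nabla\log k$ is continuous and odd on $U$. By (12),
$$\psi(\zeta_1+\zeta_2)=\psi(\zeta_1)+\psi(\zeta_2)$$
whenever the three arguments lie in $U$. So $\psi$ is linear, and $k(\zeta)=e^{-\zeta^\top\Sigma\zeta/2}$ on $U$ for some symmetric $\Sigma$.

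If $U$ were bounded, $k$ would be positive on its closure, contradicting maximality. Thus $U=\mathbb R^d$ and $K$ is Gaussian, contrary to the hypothesis. ∎
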